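# A short proof of existence for generalized mixed variational inequalities in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Chen proved that a generalized mixed variational inequality on a closed convex subset of a reflexive Banach space, with a proper convex lower semicontinuous term $f$, is solvable under three assumptions. The operator is $f$-quasimonotone; it locally contains an $f$-upper sign-continuous operator with nonempty $w^*$-compact convex values; and either the set is bounded or one of five coercivity conditions holds. We give a short proof of these results at full strength. It replaces the KKM lemma by the observation that, in a smallest finite family of cuts covering the convex hull of its base points, all cuts are active where their maximum is least. Apart from compactness, we use only separation in $\mathbb R^k$ and the fact that local minima of convex functions are global.

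*Keywords:* Generalized mixed variational inequality, $f$-quasimonotonicity, upper sign-continuity, elementary proof.

*2020 MSC:* 49J40, 47J20, 47H05.

## 1. Introduction

In what follows, $B$ is a real reflexive Banach space, $B^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is their pairing. We fix a nonempty closed convex set $K\subset B$, a proper convex lower semicontinuous function $f:K\to\mathbb R\cup\{+\infty\}$, and a mapping $F:K\to2^{B^*}$ with nonempty values. Put $D=\{x\in K:f(x)<+\infty\}$. The generalized mixed variational inequality (GMVI) asks for $x\in D$ and $u\in F(x)$ with

$$\langle u,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K.\tag{1.1}$$

For $f=0$ this is the generalized variational inequality (GVI)

$$\langle u,y-x\rangle\ge0\quad\text{for all }y\in K,\tag{1.2}$$

and for single-valued $F$ the latter is the classical variational inequality.

Aussel and Hadjisavvas [1] proved existence for GVI (1.2) on compact convex sets when $F$ is quasimonotone and satisfies a local form of the upper sign-continuity of [9]. Wang and Chen [13] carried their method over to GMVI (1.1), for bounded $K$ and under five coercivity conditions. The method distinguishes whether or not a certain mapping is a KKM mapping. In the first case it applies Fan's lemma [5], which is equivalent to Brouwer's theorem. In both cases it concludes with Sion's minimax theorem [12].

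The mapping in question has convex values, and for such mappings the KKM principle has elementary proofs. Granas and Lassonde [7, 8] argued by induction and minimized a maximum of distance functions; see also Lassonde [11, Theorem 1]. Ben-El-Mechaiekh [2] derived the principle from a form of Klee's intersection theorem [10]. Inserting one of these proofs into [1, 13] gives the simplest earlier route to the theorem that we know.

We show that a shorter, direct argument is available. Each pair $v\in F(y)$ defines a convex function, which we call a cut. If there is no solution, every point of $D$ is removed by a cut based arbitrarily close to it. For bounded $K$, we take a smallest family of cuts that removes the convex hull of its own base points, and minimize the maximum of these cuts on that hull. Inactive cuts could be discarded, so there are none. Quasimonotonicity then gives a contradiction at the minimizer. The existence theorems are those of [13], and our contribution is the proof. Remark 3.4 compares it with the earlier ones and identifies the borrowed ideas.

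Section 2 contains the definitions and three textbook facts. Section 3 treats bounded and then unbounded constraint sets.

## 2. Preliminaries

Let $\Gamma=\{(y,v):y\in D,\ v\in F(y)\}$, a nonempty set. The *cut* associated with $(y,v)\in\Gamma$ is

$$g_{y,v}(x)=\langle v,x-y\rangle+f(x)-f(y),\qquad x\in K.$$

It is convex and lower semicontinuous, vanishes at $y$, and is finite exactly on $D$. A pair $(x,u)\in\Gamma$ solves GMVI (1.1) if and only if $g_{x,u}\ge0$ on $K$.

**Definition 2.1** ([13]).

(i) $F$ is *$f$-quasimonotone* if, whenever $(x,u),(y,v)\in\Gamma$,
$$\langle u,y-x\rangle+f(y)-f(x)>0\ \Longrightarrow\ \langle v,y-x\rangle+f(y)-f(x)\ge0.$$

(ii) Let $V\subset B$ be convex. A mapping $S:V\cap K\to2^{B^*}$ is *$f$-upper sign-continuous* if, for each pair $x,z\in V\cap D$ and with $x_t=x+t(z-x)$, the condition
$$\inf_{v\in S(x_t)}\langle v,x_t-x\rangle+f(x_t)-f(x)\ge0\quad\text{for all }t\in(0,1)$$
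implies $\sup_{u\in S(x)}\langle u,z-x\rangle+f(z)-f(x)\ge0$.

(iii) $F$ *satisfies* (H) if each $x\in D$ has a convex neighborhood $V_x$ and an $f$-upper sign-continuous mapping $S_x:V_x\cap K\to2^{B^*}$ whose values $S_x(y)$ are nonempty $w^*$-compact convex subsets of $F(y)$.

**Remark 2.2.** In [13] these conditions are imposed on all of $K$. We need them only on $D$, which also avoids the expression $\infty-\infty$. In terms of cuts, (i) reads

$$g_{x,u}(y)>0\ \Longrightarrow\ g_{y,v}(x)\le0\qquad\text{for }(x,u),(y,v)\in\Gamma.\tag{2.1}$$

For $x\in D$ and $z\in V_x\cap D$, the contrapositive of (ii), applied to $S_x$, gives

$$\sup_{u\in S_x(x)}g_{x,u}(z)<0\ \Longrightarrow\ g_{y,v}(x)>0\ \text{ for some }y\in[x,z],\ v\in F(y).\tag{2.2}$$

**Lemma 2.3.**

(i) *Every cut is weakly lower semicontinuous on $K$. If $K$ is bounded, it is weakly compact.*

(ii) *If a convex function on a convex set has a finite local minimum at a point, that minimum is global.*

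(iii) *If a nonempty compact convex set $Q\subset\mathbb R^k$ misses $[0,\infty)^k$, there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_jq_j<0$ for all $q\in Q$.*

*Proof.* (i) Closed convex sets are weakly closed, and closed balls of a reflexive space are weakly compact [4, Chapter 3].

(ii) If $h(z)<h(x)<\infty$, convexity gives $h(x+t(z-x))<h(x)$ for all $t\in(0,1]$.

(iii) Strictly separate $Q$ from the orthant by a nonzero linear form that is larger on the orthant. Being bounded below there, the form has nonnegative coefficients and infimum $0$. Normalize it. □

## 3. Main results

We first show that a point which is not a solution is removed by a nearby cut.

**Lemma 3.1.** *Let $F$ satisfy* (H), *and let $x\in D$ be such that no pair $(x,u)$ solves GMVI (1.1). For every neighborhood $U$ of $x$ in $K$, there is $(y,v)\in\Gamma$ with $y\in U$ and $g_{y,v}(x)>0$.*

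*Proof.* Put $T=S_x(x)$. For each $u\in T$ there is $z\in D$ with $g_{x,u}(z)<0$. Since $u\mapsto g_{x,u}(z)$ is affine and $w^*$-continuous and $T$ is $w^*$-compact, finitely many points $z_1,\dots,z_k$ suffice for all $u\in T$. Thus the compact convex set
$$\{(g_{x,u}(z_1),\dots,g_{x,u}(z_k)):u\in T\}$$
misses $[0,\infty)^k$. Take the weights from Lemma 2.3(iii) and put $z=\sum_j\lambda_jz_j\in D$. By convexity,
$$\max_{u\in T}g_{x,u}(z)<0.$$
As $g_{x,u}(x)=0$, this remains true if $z$ is replaced by $x+t(z-x)$ with $0<t\le1$. We may therefore assume $[x,z]\subset U\cap V_x$, and (2.2) gives the required pair. □

**Theorem 3.2** ([13, Theorem 3.2]). *If $K$ is bounded and $F$ is $f$-quasimonotone and satisfies* (H), *then GMVI (1.1) is solvable.*

*Proof.* Suppose it is not. The sets $\{g_{y,v}>0\}$, $(y,v)\in\Gamma$, cover $D$ by Lemma 3.1, and each contains $K\setminus D$. By Lemma 2.3(i), finitely many of them cover $K$. In particular, there are $(y_1,v_1),\dots,(y_n,v_n)\in\Gamma$ whose cuts $g_i=g_{y_i,v_i}$ satisfy

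$$\max_{1\le i\le n}g_i>0\quad\text{on }P=\operatorname{conv}\{y_1,\dots,y_n\}.\tag{3.1}$$

Among all families with property (3.1), choose one with $n\ge1$ least.

Let $x$ minimize the lower semicontinuous function $\max_i g_i$ on the compact set $P\subset D$. Let $m>0$ be the minimum and $I=\{i:g_i(x)=m\}$. The differences $g_i-g_j$ are continuous on $P$, because $f$ cancels, so $\max_{i\in I}g_i=\max_i g_i$ near $x$. Hence $x$ is a local, and therefore global, minimizer of $\max_{i\in I}g_i$ on $P$. This function is thus at least $m$ on $\operatorname{conv}\{y_i:i\in I\}\subset P$, and the choice of $n$ forces $I=\{1,\dots,n\}$.

Consequently $U=\bigcap_i\{g_i>0\}$ is an open neighborhood of $x$ in $K$. Lemma 3.1 gives $(y,v)\in\Gamma$ with $y\in U$ and $g_{y,v}(x)>0$. Since $g_i(y)>0$, (2.1) yields $g_{y,v}(y_i)\le0$ for every $i$. By convexity $g_{y,v}\le0$ on $P$, which contradicts $g_{y,v}(x)>0$. □

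The case $f=0$ is the following.

**Corollary 3.3.** *If $K$ is bounded and $F$ is quasimonotone and satisfies* (H) *with $f=0$, then GVI (1.2) is solvable.*

**Remark 3.4.** The proof relates to earlier work as follows.

(i) Unlike [1, 13], it invokes neither Fan's lemma nor Sion's theorem, and it makes no case distinction.

(ii) The paragraph that proves $I=\{1,\dots,n\}$ does the work of the convex KKM principle. Its closest antecedent is the proof of Granas and Lassonde [7, 8], to whom we owe the idea of minimizing a maximum of convex functions for this purpose. As presented in [11], that proof passes from the sets to their distance functions, obtains $n$ auxiliary points by induction, and minimizes on the polytope spanned by those points. It then uses two estimates to show that moving toward one of them lowers the maximum. Our argument needs no distance functions, auxiliary points or second polytope. It minimizes the given cuts on the given hull and discards the inactive ones, a standard step in convex optimization. It also avoids the intersection theorem used in [2], whose proof there is a further induction with separating hyperplanes.

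(iii) The use of quasimonotonicity on a neighborhood of $x$ in the last paragraph is the idea of Aussel and Hadjisavvas [1], adapted to $f$ in [13]. Lemma 3.1 is the contrapositive of [13, Lemma 3.1]. Our proof of it uses the classical separation argument for convex inequalities, as in Fan, Glicksberg and Hoffman [6].

We turn to sets $K$ that may be unbounded. Written with cuts, and imposed only at points of $D$, the coercivity conditions of [13] are as follows.

$(C_1)$ There is $\hat x\in B$ such that every sequence $(x_n,u_n)\in\Gamma$ with $\|x_n\|\to\infty$ admits an index $N$ and a point $\bar x\in K$ with
$$\|\bar x-\hat x\|\le\|x_N-\hat x\|,\qquad g_{x_N,u_N}(\bar x)<0.$$

$(C_2)$ The same holds with $\|\bar x-\hat x\|<\|x_N-\hat x\|$ and $g_{x_N,u_N}(\bar x)\le0$.

$(C_3)$ There are $\hat x\in B$ and $\rho>0$ such that every $x\in D$ with $\|x-\hat x\|>\rho$ admits $\bar x\in K$ with
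$$\|\bar x-\hat x\|\le\|x-\hat x\|,\qquad\sup_{u\in F(x)}g_{x,u}(\bar x)<0.$$

$(C_4)$ The same holds with $\|\bar x-\hat x\|<\|x-\hat x\|$ and $\sup_{u\in F(x)}g_{x,u}(\bar x)\le0$.

$(C_5)$ For some $\tilde x\in K$, the set $L=\{x\in D:g_{x,u}(\tilde x)>0\text{ for some }u\in F(x)\}$ is bounded, possibly empty.

**Remark 3.5.** As noted in [13], $(C_3)\Rightarrow(C_1)$ and $(C_5)\Rightarrow(C_4)\Rightarrow(C_2)$. For $(C_3)\Rightarrow(C_1)$ and $(C_4)\Rightarrow(C_2)$, choose $N$ with $\|x_N-\hat x\|>\rho$. For $(C_5)\Rightarrow(C_4)$, take $\hat x=\bar x=\tilde x$ and any $\rho>0$ such that $L$ lies within distance $\rho$ of $\tilde x$.

**Theorem 3.6** ([13, Theorems 3.6 and 3.7]). *If $F$ is $f$-quasimonotone and satisfies* (H), *and $(C_1)$ or $(C_2)$ holds, then GMVI (1.1) is solvable.*

*Proof.* For all large $n$, the set $K_n=\{x\in K:\|x-\hat x\|\le n\}$ meets $D$. Restricting $f$, $F$ and the mappings $S_x$ to $K_n$ preserves the hypotheses of Theorem 3.2. Hence there is $(x_n,u_n)\in\Gamma$ with $x_n\in K_n$ whose cut $h_n=g_{x_n,u_n}$ is nonnegative on $K_n$.

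Suppose none of these pairs solves GMVI (1.1). Then
$$h_n(z)>0\quad\text{for all }z\in K\text{ with }\|z-\hat x\|<n.\tag{3.2}$$
Indeed, a zero of $h_n$ at such a point would be a local minimum on $K$, and Lemma 2.3(ii) would give $h_n\ge0$ on $K$. Since $h_n(x_n)=0$, we obtain $\|x_n-\hat x\|=n$, and so $\|x_n\|\to\infty$. For this sequence, the nonnegativity of $h_n$ on $K_n$ violates $(C_1)$, and (3.2) violates $(C_2)$. □

Together with Remark 3.5, this gives the remaining existence statements of [13].

**Corollary 3.7** ([13, Corollaries 3.8 and 3.10]). *If $F$ is $f$-quasimonotone and satisfies* (H), *and any one of $(C_1)$–$(C_5)$ holds, then GMVI (1.1) is solvable. In particular, these assumptions with $f=0$ give a solution of GVI (1.2).*

**Remark 3.8.** Truncation to balls, followed by passage from a local to a global minimum, is a standard device; compare [1, 3]. Here it handles $(C_1)$ and $(C_2)$ together, whereas [13] reduces the second condition to the first by a separate perturbation argument.
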